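\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Limits of Information Freshness in Broadcast Networks with Highly Unreliable Links and Random Arrivals: A Long-Packet Coding Policy and a Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information (AoI) in a broadcast network is usually minimized over scheduling policies, which serve one client per slot. With $N$ clients and link success probability $p$, every such policy has average AoI at least $N/(2p)$. In this paper, we study the optimum when the base station may code across clients. We consider Bernoulli arrivals of rate $\lambda$, independent erasure links with feedback, zero-error decoding, and updates that are $B$ packets long. Let $\tau=B\ln N/p$. We first prove that, as $N\to\infty$, every code has average AoI at least $(1-o(1))(\tau+\max\{\tau/2,1/\lambda\})$. For highly unreliable links, $Np\le1$, and sufficiently long packets (at least exponential in $N$), we then design an XOR policy that meets this bound within a constant factor for every $B\ge1$. For $B=1$ and $\lambda\ge p$, it improves on every scheduling policy by a factor of order $N/\log N$. If $Np\to0$ and $N$, $B$ and $\lambda\tau$ tend to infinity at any relative speeds, the long-packet optimum is $(3/2+o(1))\tau$, three times the bound implied by channel capacity. Both bounds extend to unequal arrival rates and to success probabilities within a bounded ratio of each other.
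\end{abstract}

\section{Introduction}

Monitoring and control applications act on the latest status they have received, so they depend on how old that status is. \emph{Age of Information} (AoI) \cite{kaul} measures this as the time since the newest received update was generated. A basic question is how fresh one base station can keep many clients when updates arrive at random and most transmissions are lost.

The question has mostly been studied as a scheduling problem. Kadota \emph{et al.} \cite{kadota18} derived index policies and a lower bound for unreliable links, and Hsu \cite{hsu} treated random arrivals. Sun, Jiang, Zhou and Niu \cite{sun} combined the two kinds of randomness and proposed an approximate Whittle index. Later work gave constant-factor guarantees \cite{kadota19}, asymptotic optimality in particular many-user settings \cite{kriouile}, and indices for general costs without buffers \cite{nino}. In all these models, the number of clients and the mean number of attempts per delivery multiply: the age is at least $N/(2p)$.

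On a broadcast medium, however, a lost packet may be overheard by another client and used later for decoding \cite{gt}. The feedback capacity of the symmetric broadcast erasure channel is known \cite{wang,ggt}. The schemes that attain it track every subset of clients and let the block length grow with $N$ fixed, so they do not give a comparable bound on age. Coding has been shown to reduce AoI for two clients \cite{chen19,feng}. Chen \emph{et al.} \cite{chen21} gave bounds for many clients and observed in simulation that the benefit grows with their number. To the best of our knowledge, the published results do not determine the order of the optimal coded age when $p$ is small.

In this paper, we keep the network of \cite{sun}, allow arbitrary zero-error codes, and let an update be $B\ge1$ packets long. We call the links \emph{highly unreliable} if a slot reaches at most one client on average. For such links, success probabilities within a bounded ratio, and sufficiently long packets, we determine the optimal AoI of large networks within a constant factor. We also find its leading constant, $3/2$, when $B$ grows, the mean number of receivers per slot vanishes, and arrivals are not the bottleneck. The lower bound rests on a strong converse showing that delay, as well as throughput, is constrained. The upper bound rests on a protocol that approaches capacity in this regime with a number of packets per client that does not grow with $N$.

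\section{System Model and Problem Formulation}

A base station (BS) forwards updates from source $i$ to client $i$, for $i=1,\dots,N$, where $N\ge2$. Time is slotted. At the end of each slot, an update of source $i$ arrives with probability $\lambda_i>0$. An update consists of $BL$ uniformly random bits, where $B$ is a positive integer. In slot $t$, the BS broadcasts one packet $X_t$ of $L$ bits. Client $i$ receives it if $\Gamma_i(t)=1$, which has probability $p_i>0$, and otherwise sees an erasure. All arrivals, link states and update contents are independent. The model of \cite{sun} has $B=1$.

The \emph{control history} at slot $t$ consists of the arrival indicators and link states of earlier slots, together with shared randomness. It is known to the BS and to the clients. The policies below use only time stamps and recent link states, so the header needed to convey them does not grow with $L$. Clients may store everything they receive.

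\begin{defi}
A \emph{coded policy} chooses in each slot, from the control history, an arbitrary function that maps the contents of the updates that have arrived to $X_t$. A client has \emph{decoded} an update if, given the control history, that update is a function of the packets the client has received.
\end{defi}

Thus decoding is without error, and decoding times do not depend on the contents. Scheduling policies are a special case.

Let $A_i(t)$ be $t$ minus the arrival slot of the newest update of source $i$ that client $i$ has decoded before slot $t$. Let $a_i(t)\le A_i(t)$ be the corresponding age at the BS. We start from $A_i(1)=a_i(1)=1$. Since $a_i(t)$ is a truncated geometric variable,
\begin{equation}\label{eq:a}
\E a_i(t)\uparrow 1/\lambda_i,\qquad \E a_i(t)^2\le 2/\lambda_i^2 .
\end{equation}
The average AoI of client $i$ and of the network under policy $\pi$ are
\[
\bar A_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E A_i(t),\qquad
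\Delta_\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\E A_i(t).
\]
Our problem is to find $\Delta^*$, the infimum of $\Delta_\pi$ over all coded policies and all packet lengths $L$. We assume throughout that $p_{\max}\le\kappa p_{\min}$ for a fixed $\kappa\ge1$, and we write
\[
\sigma=\sum_{i=1}^N p_i,\qquad \tau_i=\frac{B\ln N}{p_i}.
\]
The links are highly unreliable if $\sigma\le1$.

\section{Coding Policy Design}

In this section, we first bound the age of every coded policy. We then give a protocol for one frame and build a policy from it.

\subsection{Lower Bound}

\begin{theorem}\label{th:lower}
For every $\varepsilon>0$ there is $N_0=N_0(\varepsilon,\kappa)$ such that, for $N\ge N_0$ and all $B$, $L$, $\sigma$ and arrival rates, every coded policy satisfies
\[
\Delta_\pi\ge\frac{1-\varepsilon}{N}\sum_{i=1}^N\Bigl(\tau_i+\max\Bigl\{\frac{\tau_i}2,\frac1{\lambda_i}\Bigr\}\Bigr).
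\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The first $\tau_i$ is a delay, and $\tau_i/2$ comes from the spacing between deliveries. A throughput bound sees only the spacing. It leaves open that the BS serves a small fraction of the clients quickly, perhaps chosen after seeing whose links were lucky, and then moves on. We show that serving any fixed fraction takes almost $\tau_i$ slots, however that fraction is chosen.

\subsection{Frame Protocol}

An \emph{$(F,b_i,\varepsilon)$-protocol} takes an arbitrary string of $b_iL$ bits for each client $i$ and runs for $F$ slots. Each client decodes its string, except on an event of probability at most $\varepsilon^2$ that depends only on the link states of those slots.

\begin{theorem}\label{th:frame}
Let $\varepsilon=1/d$ for an integer $d\ge20$. There is $C=C(\varepsilon,\kappa)$ with the following property. If $\sigma\le\varepsilon$ and $L$ is large enough in terms of $\varepsilon$, $N$ and the $p_i$, then there is an $(F,b_i,\varepsilon)$-protocol, using only XOR operations, with
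\[
F\le\frac{C\ln N}{p_{\min}},\qquad \frac{b_i}{F}\ge\frac{(1-8\varepsilon)p_i}{\ln N+C}.
\]
\end{theorem}

The proof is in Appendix \ref{app:frame}. As in \cite{wang,ggt,mat}, the protocol repeatedly replaces bits wanted by few clients with fewer bits wanted by more clients. Two obstacles must be removed to do this quickly.

First, a short frame contains very few of the $2^N$ reception patterns. We therefore spread the bits over the slots so that every pattern occurs among the \emph{bits} in the right proportion, whichever slots are received. The spreading law is that of decentralized coded caching \cite{mn}, and a received slot acts as a randomly assigned cache state, as in \cite{jin}.

Second, there are $\Theta(\log N)$ stages, and a client that misses one cannot follow the rest. Making every stage reliable enough would lengthen the frame by a factor $\log\log N$. Instead, we run all stages at once on different parts of the data, so that the encoder state always has the same shape. An old state can then be merged with the current one, which lets a client resume from a checkpoint while the others continue. The hierarchy of checkpoints is inspired by rewinding in interactive coding \cite{schulman}.

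\subsection{The Policy and Its Age}

The policy repeats the protocol in consecutive frames. For client $i$, let $J=\lceil B/b_i\rceil$ and group the frames into periods of $J'=\lceil J/(1-\varepsilon)\rceil$ frames. At the start of a period, the BS cuts the newest update of source $i$ into $J$ strings. It sends them in order and repeats a string whenever its frame fails.

\begin{lemma}\label{lm:age}
With an $(F,b_i,\varepsilon)$-protocol, $0<\varepsilon<1$, this policy achieves
\[
\bar A_i\le\frac1{\lambda_i}+\frac{3F}{2(1-\varepsilon)^2}\Bigl(\frac B{b_i}+2\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
A period lasts $\Pi=J'F\le(B/b_i+2)F/(1-\varepsilon)$ slots. Call it successful if at most $\varepsilon J'$ of its frames fail. A successful period delivers its update. By Markov's inequality, each period is successful with probability at least $1-\varepsilon$, independently of the other periods and of the arrivals.

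Suppose slot $t$ is $x$ slots after the start of its period, and the last successful period began $G\ge1$ periods before that start. If there is none, count back to the first period. Then $A_i(t)\le x+G\Pi+a_i(t-x-G\Pi)$. The time average of $x$ is below $\Pi/2$, and $\E G\le1/(1-\varepsilon)$. Now apply \eqref{eq:a}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $\kappa$.

(i) There are $C_\kappa$ and $N_\kappa$ such that, for $N\ge N_\kappa$ and every $B\ge1$,
\[
\frac1{2N}\sum_i\Bigl(\tau_i+\frac1{\lambda_i}\Bigr)\le\Delta^*\le
\frac1N\sum_i\Bigl(C_\kappa(1+\sigma)\tau_i+\frac1{\lambda_i}\Bigr).
\]
In particular, the two sides agree within a constant factor when $\sigma\le1$.

(ii) Along any sequence of networks with $N\to\infty$, $B\to\infty$ and $\sigma\to0$,
\[
\frac{1-o(1)}N\sum_i\Bigl(\tau_i+\max\Bigl\{\frac{\tau_i}2,\frac1{\lambda_i}\Bigr\}\Bigr)
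\le\Delta^*\le\frac{1+o(1)}N\sum_i\Bigl(\frac{3\tau_i}2+\frac1{\lambda_i}\Bigr).
\]
The ratio of these bounds is at most $4/3+o(1)$. If also $\sum_i1/\lambda_i=o(\sum_i\tau_i)$, then
\begin{equation}\label{eq:sharp}
\Delta^*=\Bigl(\frac32+o(1)\Bigr)\frac{B\ln N}{N}\sum_{i=1}^N\frac1{p_i}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Both lower bounds follow from Theorem \ref{th:lower}. If $\sigma\le\varepsilon=1/d$, then Theorem \ref{th:frame} and Lemma \ref{lm:age} give, for all clients at once,
\begin{equation}\label{eq:each}
\bar A_i\le\frac1{\lambda_i}+\frac32\cdot\frac{B(\ln N+C)}{(1-10\varepsilon)p_i}+\frac{4\kappa C\ln N}{p_i}.
\end{equation}
For (ii), fix $d$, pass to the limit along the sequence, and then let $d\to\infty$. The ratio $4/3$ is the maximum of $(3/2+x)/(1+\max\{1/2,x\})$ over $x\ge0$.

For (i), take $d=20$. If $\sigma>\varepsilon$, use the shared randomness to keep each reception independently with probability $\varepsilon/\sigma$ and ignore it otherwise. Then \eqref{eq:each} applies with $p_i$ replaced by $p_i\varepsilon/\sigma$.
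\end{IEEEproof}

The arrival condition for \eqref{eq:sharp} is mild. Since $\frac1N\sum_i\tau_i\ge BN\ln N/\sigma$, it holds whenever all $\lambda_i$ are at least a constant times $1/N$.

\subsection{Shorter Packets}

The construction behind Theorem \ref{th:frame} needs $L$ at least exponential in $N$. A polynomial gain over scheduling is already possible with packets of polynomial length.

\begin{theorem}\label{th:short}
If $p_i=p\le1/N$ for all $i$ and $L\ge(64N)^2$, then an XOR policy achieves $\bar A_i\le1/\lambda_i+C_0BN^{17/18}/p$ for all $i$, where $C_0$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{app:short}.

\section{Comparison with Earlier Bounds}

In this section, we compare the results with the scheduling bound and with channel capacity. For $B=1$, every scheduling policy satisfies \cite{kadota18,sun}
\[
\Delta_\pi\ge L_B=\frac1{2N}\Bigl(\sum_i\frac1{\sqrt{p_i}}\Bigr)^2+\frac12 .
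\]
Take $p_i=p\le1/N$ and $\lambda_i\ge p$. Then $L_B>N/(2p)$, and uniformly random scheduling achieves $O(N/p)$ \cite{kadota19}. Theorem \ref{th:main} gives $\Delta^*=\Theta(\ln N/p)$. Coding therefore gains a factor $\Theta(N/\log N)$ over the best scheduler, and no code gains more.

The index of \cite{sun} is built on the quantity $1/\lambda+(1-p)/p$, the sum of an arrival delay and a link delay. In our regime the optimal age has the same two terms. Sharing the channel among $N$ clients multiplies only the link term, and only by $\Theta(\log N)$. Moreover, one policy attains \eqref{eq:each} for all clients, so under the conditions of \eqref{eq:sharp} there is no first-order benefit in giving some clients priority.

For equal links, the symmetric feedback capacity is $1/S$ packets per client per slot, where $S=\sum_{k=1}^N(1-(1-p)^k)^{-1}$ \cite{wang,ggt}. When $Np\le1$, we have $S=(1+o(1))\ln N/p$. The usual conversion of throughput into age \cite{kadota18,chen19} thus gives the lower bound $(1/2+o(1))B\ln N/p$. Theorem \ref{th:lower} triples it, and \eqref{eq:sharp} shows that the factor three cannot be increased in general. In the other direction, for $Np\le\varepsilon$ and large $N$ and $L$, Theorem \ref{th:frame} reaches a fraction $1-9\varepsilon$ of capacity with $O_\varepsilon(1)$ packets per client and failure probability $\varepsilon^2$ per client.

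\section{Conclusions}

This paper studied coded status updating in a broadcast network with random arrivals. For highly unreliable links of comparable quality and long packets, the optimal AoI of a large network has the order of the average of $1/\lambda_i+B\ln N/p_i$. Under the further conditions of \eqref{eq:sharp}, its leading constant is $3/2$. We have not determined the leading constant for fixed $B$, or when $1/\lambda_i$ is comparable to $\tau_i$. The order of the optimum for unbounded $\sigma$, and the best gain with packets of polynomial length, also remain open.

\appendices

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

We first prove two lemmas. The second combines the degraded-channel argument \cite{ol,wang,ggt} with a change of measure, a standard route to strong converses \cite{tw}. The first controls the cost of that change at all scales of the degraded chain at once. Let $\mathrm{kl}(x,y)$ be the divergence in nats between Bernoulli laws with means $x$ and $y$.

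\begin{lemma}\label{lm:max}
Let $x_1,\dots,x_\nu\in[0,1]$, let $0<p_i\le p\le1$, and let $0<\varepsilon\le1$. Put the $x_i$ in uniformly random order, and let $x^*$ be the largest average of an initial segment. Then
\[
\E x^*\le(1+\varepsilon)p+\frac8{\varepsilon\nu}\sum_{i=1}^\nu\mathrm{kl}(x_i,p_i).
\]
\end{lemma}

\begin{IEEEproof}
The averages of the first $k$ terms of a randomly ordered list, taken for $k=\nu,\nu-1,\dots,1$, form a martingale. Doob's maximal inequality for the list $(x_i-p-y/2)_+$ gives, for $y>0$,
\[
\Pr\{x^*\ge p+y\}\le\frac2{y\nu}\sum_i(x_i-p-y/2)_+ .
\]
Integrate over $y\ge\varepsilon p$. Only terms with $x_i=p(1+z)$ and $z>\varepsilon/2$ contribute. Apart from the factor $1/\nu$, each contributes at most
\[
2pz\ln\frac{2z}\varepsilon\le\frac4\varepsilon\,pz\ln(1+z)
\le\frac8\varepsilon\,p\bigl[(1+z)\ln(1+z)-z\bigr]\le\frac8\varepsilon\,\mathrm{kl}(x_i,p).
\]
The three steps use $(1+z)^{2/\varepsilon}\ge2z/\varepsilon$, then $\ln(1+z)\ge2z/(2+z)$, and then $(1-x)\ln\frac{1-x}{1-p}\ge p-x$. Finally, $\mathrm{kl}(x_i,p)\le\mathrm{kl}(x_i,p_i)$ because $p_i\le p\le x_i$.
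\end{IEEEproof}

For $t>T$, let $n_i(t,T)$ count the updates of source $i$ that arrive in slot $t-T$ or later and are decoded by client $i$ before slot $t$.

\begin{lemma}[Strong converse]\label{lm:strong}
Let $\mathcal A$ be a fixed set of $\nu$ clients with $p_i\le p\le1$. For every coded policy, integer $j\ge1$ and $0<\varepsilon\le1$,
\[
\Pr\{n_i(t,T)\ge j\text{ for all }i\in\mathcal A\}
\le\exp\Bigl(-\frac{\varepsilon\nu}8\bigl[jB\ln\nu-(1+\varepsilon)pT\bigr]\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Call slots $t-T,\dots,t-1$ the window, and let $\gamma$ be the array of link states of $\mathcal A$ in the window. Condition on all arrival indicators, the shared randomness and all other link states. The law $\mathsf P$ of $\gamma$ is still the product law, and the event in the lemma is a set $E$ of values of $\gamma$. It suffices to bound $\mathsf P(E)$, which we may assume is positive.

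Order $\mathcal A$ as $i_1,\dots,i_\nu$. Let $W_k$ be the contents of the updates of source $i_k$ that arrive in the window, and fix the contents of all other updates. Packets sent before the window are then constants. For a fixed $\gamma$, let $Y_k^{s}$ be the packets of the window, before slot $s$, that reach at least one of $i_1,\dots,i_k$. With information measured in bits over the random contents, define
\[
w_{k,s}=\frac1L\,I(W_k;X_s\mid W_{<k},Y_k^s)\ge0 .
\]
This number depends on $\gamma$ only through the slots before $s$. Since $Y_k^s$ contains $Y_{k-1}^s$,
\[
Lw_{k,s}\le H(X_s\mid W_{\le k-1},Y_{k-1}^s)-H(X_s\mid W_{\le k},Y_k^s).
\]
The right side telescopes, so
\begin{equation}\label{eq:w}
\sum_{k=1}^\nu w_{k,s}\le1 .
\end{equation}

If $\gamma\in E$, then $Y_k^t$ determines $jBL$ bits of $W_k$, and these are independent of $W_{<k}$. The chain rule over the slots in $Y_k^t$ gives
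\begin{equation}\label{eq:chain}
jB\le\frac1L I(W_k;Y_k^t\mid W_{<k})\le\sum_s w_{k,s}\sum_{l\le k}\Gamma_{i_l}(s),
\end{equation}
where $s$ ranges over the window.

Let $\mathsf Q=\mathsf P(\cdot\mid E)$. Let $\rho_{i,s}$ be the $\mathsf Q$-probability that $\Gamma_i(s)=1$, given the part of $\gamma$ before slot $s$. It does not depend on the ordering. Divide \eqref{eq:chain} by $k$, sum over $k$, and take expectations under $\mathsf Q$. Because $w_{k,s}$ is determined before slot $s$, we may replace $\Gamma_i(s)$ by $\rho_{i,s}$. With \eqref{eq:w}, this gives
\[
jB\ln\nu\le\sum_s\E_{\mathsf Q}\Bigl[\max_k\frac1k\sum_{l\le k}\rho_{i_l,s}\Bigr].
\]
Average over all orderings and apply Lemma \ref{lm:max}:
\[
jB\ln\nu\le(1+\varepsilon)pT+\frac8{\varepsilon\nu}\sum_s\sum_{i\in\mathcal A}\E_{\mathsf Q}\,\mathrm{kl}(\rho_{i,s},p_i).
\]
The divergence from a product law is at least the sum of the marginal divergences. By the chain rule over slots, the double sum is therefore at most $D(\mathsf Q\|\mathsf P)=\ln(1/\mathsf P(E))$. Rearranging proves the lemma.
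\end{IEEEproof}

We now prove the theorem with $8\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/20$.

\emph{Few clients are served quickly.} Divide the clients into $c_0=c_0(\varepsilon,\kappa)$ classes of the form $p/(1+\varepsilon)<p_i\le p$, with $p\le1$. For a client in such a class, let $u_i=\lfloor(1-3\varepsilon)B\ln N/p\rfloor$. For large $N$ we have $u_i\ge(1-5\varepsilon)\tau_i$. Call client $i$ \emph{fast at $t$} if $n_i(t,u_i)\ge1$ or $n_i(t,2u_i)\ge2$.

Put $\delta=\varepsilon^3/(3\kappa c_0)$ and $\nu=\lceil\delta N\rceil$. Fix a class and $j\in\{1,2\}$. For large $N$, the bracket in Lemma \ref{lm:strong} with $T=ju_i$ is at least $\varepsilon\ln N$. By a union bound over $\mathcal A$, the probability that $\nu$ clients of the class have $n_i(t,ju_i)\ge j$ is at most
\[
2^N\exp(-\varepsilon^2\delta N\ln N/8),
\]
which tends to zero. Hence, for $N\ge N_0(\varepsilon,\kappa)$ and every $t>2\max_iu_i$, the expected number of fast clients is at most $3c_0\delta N=\varepsilon^3N/\kappa$.

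Choose a sequence of horizons along which the following finitely many time averages converge. Let $\beta_i$ be the limiting average of $\Pr\{i\text{ is fast at }t\}$, and let $f_i(y)$ be that of $\Pr\{A_i(t)>y\}$, for integers $0\le y\le2u_i$. Let $\alpha_i$ be the lower limit of the average of $\E A_i(t)$ along this sequence. Then
\[
\Delta_\pi\ge\frac1N\sum_i\alpha_i,\qquad \sum_i\beta_i\le\frac{\varepsilon^3N}\kappa .
\]

\emph{The age of one client.} We drop the index $i$. If $A(t)\le u$, the client is fast at $t$. So $f(y)\ge1-\beta$ for $y\le u$.

Next let $0\le x\le u$, and suppose that $A(t)\le u+x$ and $A(t-x)\le2u-x$. If the newest decoded update is the same at both times, then $A(t-x)\le u$ and the client is fast at $t-x$. Otherwise two distinct decoded updates arrived in slot $t-2u$ or later, and the client is fast at $t$. Therefore
\[
f(u+x)+f(2u-x)\ge1-2\beta .
\]
Summing over $x$ gives
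\begin{equation}\label{eq:32}
\alpha\ge\sum_{y=0}^{2u}f(y)\ge\tfrac32(1-2\beta)u .
\end{equation}
Also, a client that is not fast at $t$ has $A(t)\ge u+a(t-u)$. By \eqref{eq:a} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lam}
\alpha\ge(1-\beta)u+(1-\sqrt{2\beta})/\lambda .
\end{equation}

\emph{Summing over clients.} Let $v_i=\tau_i+\max\{\tau_i/2,1/\lambda_i\}$. If $\beta_i\le\varepsilon^2$, then \eqref{eq:32} and \eqref{eq:lam} give $\alpha_i\ge(1-7\varepsilon)v_i$. There are at most $\varepsilon N/\kappa$ other clients, so their $\tau_i$ sum to at most $\varepsilon\sum_i\tau_i$. Each of them has $\alpha_i\ge1/\lambda_i\ge v_i-3\tau_i/2$. Since $v_i\ge3\tau_i/2$ for all $i$, we obtain $\sum_i\alpha_i\ge(1-8\varepsilon)\sum_iv_i$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:frame}}\label{app:frame}

Constants implied by $O(\cdot)$ in this appendix depend only on $\varepsilon$ and $\kappa$.

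\subsection{Rounds and Tables}

Set
\[
\eta=\frac{\varepsilon^5}{16},\qquad R=\Bigl\lceil\frac1{\varepsilon^2\eta\,p_{\min}}\Bigr\rceil,\qquad r_i=\lceil(1-2\varepsilon)Rp_i\rceil .
\]
Client $i$ owns $r_i$ \emph{lanes}, each of which will carry a portion of its string. Let $\mathcal K$ be the set of all lanes and $K=|\mathcal K|=O(N)$.

A slot is \emph{awarded} to client $i$ if no other client receives it and client $i$ does. Since $\sigma\le\varepsilon$, this has probability between $(1-\varepsilon)p_i$ and $p_i$. A \emph{round of rank $j\ge0$} lasts $(j+1)R$ slots. Client $i$ \emph{passes} the round if it is awarded at least $r_i$ of them. By Chebyshev's inequality, it fails a round of rank $0$ with probability at most $Rp_i/(\varepsilon Rp_i)^2\le\eta$. Splitting a longer round into $j+1$ independent blocks gives
\begin{equation}\label{eq:fail}
\Pr\{\text{client $i$ fails a round of rank $j$}\}\le\eta^{j+1}.
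\end{equation}

For $\theta>0$, let $\mu_\theta$ be the law of a random subset that contains each element independently with probability $1-e^{-\theta}$. The ground set is $\mathcal K$ unless stated otherwise. The union of independent sets with laws $\mu_\theta$ and $\mu_{\theta'}$ has law $\mu_{\theta+\theta'}$.

\begin{defi}
A \emph{$(\theta,n)$-table} is an array of $n$ bits held by the BS. Each position has a \emph{label} $S\subseteq\mathcal K$, and exactly $n\mu_\theta(S)$ positions have label $S$. The \emph{share} of a lane consists of the bits whose labels contain it.
\end{defi}

Let $m=\lceil(d+1)\ln(2K/\varepsilon)\rceil$. Choose $\theta_0\in[\varepsilon/(2K),\varepsilon/K]$ such that $\exp(-\theta_0/d^m)$ is rational. For $0\le h\le m$, put
\[
\theta_h=\theta_0\Bigl(\frac{d+1}d\Bigr)^h,\qquad n_h=n_0\Bigl(\frac d{d+1}\Bigr)^h,\qquad s=n_0\theta_0=n_h\theta_h .
\]
Since $\ln(1+1/d)\ge1/(d+1)$, we have $\theta_m\ge1$ and so $n_m\le s$.

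We will ask several lists to have a prescribed empirical law exactly. Only finitely many laws occur. They are all rational by the choice of $\theta_0$, and each list has length a fixed rational multiple of $n_0$. Hence all these requests can be met when $n_0$ is a multiple of a certain integer that does not depend on $L$. Take the largest such $n_0$ with $s(m/d+1)\le L$. For large $L$,
\begin{equation}\label{eq:s}
(1-\varepsilon)L\le s(m/d+1)\le L .
\end{equation}
All labels and pairings below depend only on the control history, so the clients know them.

\subsection{Two Operations on Tables}

The BS \emph{exposes} a $(\theta,n)$-table \emph{at intensity $\theta'$} during a round as follows. Let $\mathcal R$ consist of the slots of the round and $K$ dummy slots that are never sent. Before the round, give each position a set $Z\subseteq\mathcal R$ so that the pairs (label, $Z$) have empirical law $\mu_\theta\times\mu_{\theta'}$, the second factor being on $\mathcal R$. Each real slot carries the bits whose set $Z$ contains it. This takes at most $n\theta'$ bits per slot.

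After the round, choose an injection $\varphi:\mathcal K\to\mathcal R$. It maps the lanes of each passing client to slots awarded to that client, and all other lanes to dummy slots. The \emph{audience} of a position is $\varphi^{-1}(Z)$, and its \emph{type} is the pair (label, audience). Two facts hold for every outcome of the round:
\begin{itemize}
\item The types have empirical law $\mu_\theta\times\mu_{\theta'}$, because $\varphi$ is injective.
\item A passing client knows every bit whose audience contains one of its lanes.
\end{itemize}

\begin{lemma}[Shrinking]\label{lm:shrink}
After exposing a $(\theta_h,n_h)$-table at intensity $\theta_h/d$, where $h<m$, the BS can form a $(\theta_{h+1},n_{h+1})$-table with the following property. A passing client can compute the old share of each of its lanes from the new share and the packets it has received.
\end{lemma}

\begin{IEEEproof}
Create $n_h/(d+1)$ groups. Tag them with tuples $(S_0,\dots,S_d)$ whose empirical law is the product of $d+1$ copies of $\mu_{\theta_h/d}$. Each group has seats $r=0,\dots,d$, and seat $r$ has type $(\bigcup_{r'\ne r}S_{r'},\,S_r)$. The types of the seats have empirical law $\mu_{\theta_h}\times\mu_{\theta_h/d}$, as do those of the positions. So the positions can be assigned bijectively to seats of the same type.

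Replace the bits $x_0,\dots,x_d$ of each group by the $d$ bits $x_0\oplus x_r$, $1\le r\le d$, all labeled $S_0\cup\dots\cup S_d$. This is a $(\theta_{h+1},n_{h+1})$-table. If the old share of a lane meets a group, then the lane belongs to some $S_r$ of that group. Its client, if it passed, knows $x_r$, and its new share contains all $d$ new bits. Together these determine $x_0,\dots,x_d$.
\end{IEEEproof}

\begin{lemma}[Merging]\label{lm:merge}
Let $U\subseteq\mathcal K$, and let two $(\theta,n)$-tables $V$ and $V'$ be exposed in the same round at intensity $\theta$. The BS can form one $(\theta,n)$-table with the following property. From the new share of one of its lanes and its received packets, a passing client can compute the lane's share in $V$ if the lane is in $U$, and its share in $V'$ otherwise.
\end{lemma}

\begin{IEEEproof}
The law $\mu_\theta\times\mu_\theta$ is symmetric. So we can pair the bits $x$ of $V$ of type $(S,S')$ bijectively with the bits $x'$ of $V'$ of type $(S',S)$. Replace each pair by $x\oplus x'$, labeled $(S\cap U)\cup(S'\setminus U)$. These labels have empirical law $\mu_\theta$. A lane in $S\cap U$ is in the audience of $x'$, so its client recovers $x$. A lane in $S'\setminus U$ is in the audience of $x$, so its client recovers $x'$.
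\end{IEEEproof}

\subsection{States and Checkpoints}

In a $(\theta_0,n_0)$-table, the number of positions labeled by any given single lane is
\[
s_0=n_0(1-e^{-\theta_0})e^{-(K-1)\theta_0}\ge se^{-K\theta_0}\ge(1-\varepsilon)s .
\]
Divide each client's string equally among its lanes. Cut the portion of each lane into \emph{parts} of $s_0$ bits, numbered $1,2,\dots$. Parts with numbers outside the range of the string are zero.

A \emph{state} is a list $(V_0,\dots,V_m)$ in which $V_h$ is a $(\theta_h,n_h)$-table, together with a \emph{progress} $g\in\{-\infty,0,1,\dots\}$ for each client. We maintain the following invariant for each lane of each client with $g\ge0$:

\begin{quote}
The client has decoded all parts numbered below $g-m$. For each $0\le h\le m$, it can compute part $g-h$ from the lane's share in $V_h$ and its received packets.
\end{quote}

The initial state has all bits zero and $g=0$ for all clients. A state that satisfies the invariant continues to do so as more packets are received. There are two ways to make a new state.

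\emph{Advance.} In one round of rank $0$, expose each $V_h$ with $h<m$ at intensity $\theta_h/d$, and put all of $V_m$ in every slot. This takes at most $ms/d+s\le L$ bits per slot. Lemma \ref{lm:shrink} turns the old $V_h$ into the new $V_{h+1}$. In the new $V_0$, write part $g+1$ of each lane whose client has $g\ge0$ in the positions labeled by that lane alone, and write zeros elsewhere. Passing clients get progress $g+1$, and the others get $-\infty$. The invariant is preserved: a passing client received the old $V_m$ and so decodes part $g-m$, and Lemma \ref{lm:shrink} covers the other tables.

\emph{Merge of rank $j$.} Given two states, let $U$ be the set of lanes whose clients have at least as much progress in the first as in the second. Cut every table into $2d$ equal tables with the same $\theta_h$. Use $2d$ rounds of rank $j$. In the $l$-th round, apply Lemma \ref{lm:merge} to the $l$-th pieces of the two tables with index $h$, for every $h$. This takes at most $(m+1)s/d\le L$ bits per slot. Joining the resulting pieces gives a new state. A client that passes all $2d$ rounds gets the larger of its two progress values, and the others get $-\infty$. Lemma \ref{lm:merge} preserves the invariant.

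Define procedures on a state $\mathcal S$ recursively:
\begin{itemize}
\item $\mathcal P_0(\mathcal S)$ applies $8d^2$ successive advances to $\mathcal S$ and merges the result with $\mathcal S$ at rank $0$.
\item For $j\ge1$, $\mathcal P_j(\mathcal S)$ computes $\mathcal P_{j-1}(\mathcal P_{j-1}(\mathcal S))$ and merges the result with $\mathcal S$ at rank $j$.
\end{itemize}
The protocol applies $\mathcal P_k$ to the initial state, where $k=\lceil\log_2m\rceil$. It makes $M=8d^2\,2^k$ advances.

\begin{lemma}\label{lm:progress}
Each client ends with progress at least $(1-\varepsilon)M$ with probability at least $1-\varepsilon^2$.
\end{lemma}

\begin{IEEEproof}
The calls form a binary tree whose leaves are the $2^k$ calls of $\mathcal P_0$. Fix a client. Call a node \emph{good} if the client passes all rounds of its closing merge. By \eqref{eq:fail}, a node of rank $j$ fails to be good with probability at most $2d\eta^{j+1}$.

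A good node never lowers the client's progress, because it merges with its own input. A good leaf raises it by $8d^2$ if the client passes all the leaf's advances. A good node with two good children raises it by the sum of their gains.

Call a leaf \emph{intact} if the client passes all its advances, and all nodes on the path from the leaf to the root, as well as their siblings, are good. By induction on the tree, if some leaf is intact, then the final progress is at least $8d^2$ times the number of intact leaves. A given leaf fails to be intact with probability at most
\[
8d^2\eta+\sum_{j\ge0}4d\eta^{j+1}\le16d^2\eta=\varepsilon^3 .
\]
By Markov's inequality, the fraction of leaves that are not intact exceeds $\varepsilon$ with probability at most $\varepsilon^2$.
\end{IEEEproof}

It remains to count slots and bits. There are $2^{k-j}$ merges of rank $j$, so
\[
F=RM+\sum_{j=0}^k2^{k-j}\cdot2d(j+1)R\le RM+8d\,2^kR=(1+\varepsilon)RM .
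\]
Since $M\le16d^2m=O(\ln N)$, we get $F=O(\ln N/p_{\min})$.

The event of Lemma \ref{lm:progress} depends only on link states. On that event, the client decodes at least $(1-\varepsilon)M-m-1\ge(1-2\varepsilon)M$ parts in each lane. We may therefore take
\[
b_iL=r_is_0\lceil(1-2\varepsilon)M\rceil\ge(1-5\varepsilon)p_iRMs\ge(1-6\varepsilon)p_iFs .
\]
Finally, $m/d+1\le(1+\varepsilon)(\ln N+C)$ for a suitable $C$. With \eqref{eq:s}, this gives $b_i/F\ge(1-8\varepsilon)p_i/(\ln N+C)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:short}}\label{app:short}

We use the induced-matching construction of Alon, Moitra and Sudakov \cite{ams}. Such graphs were applied to coded caching in \cite{std}.

Let $K=32^\nu$ be the least power of $32$ with $K\ge2N$, so that $K<64N$. Let $\gamma=K^{1/18}=2^{5\nu/18}$. Call two words in $\{1,\dots,32\}^\nu$ \emph{close} if they agree in at least $\nu/5$ coordinates. By the Chernoff bound, each word is close to at most a fraction $8^{-\nu/5}(39/32)^\nu\le1/\gamma$ of all words. By the Gilbert--Varshamov bound, there is a binary linear code $\mathcal C$ of length $\nu$, distance at least $\nu/5$, and size at least $2^{(1-h_2(1/5))\nu}\ge\gamma$, where $h_2$ is the binary entropy.

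Give each client a string of $K$ pieces, indexed by words, of $w=\lfloor\gamma L/K^2\rfloor$ bits each. Since $L\ge K^2$, we have $b_i=Kw/L\ge\gamma/(2K)$. For each word $u$, let packet $u$ contain piece $v$ of every client, for all $v$ close to $u$. It has at most $NKw/\gamma\le L$ bits. Send each of these $K$ packets $\lceil4/(pK)\rceil$ times. Then assign to each client in turn an unassigned word whose packet it received. At least $K/2$ words are free, and they are determined by the other clients' links. So the assignment fails for a given client with probability at most $e^{-2}$.

Let $x_{u,v}$ be piece $v$ of the client assigned to $u$, or zero if there is no such client. A codeword of $\mathcal C$ acts on pairs $(u,v)$ by exchanging the coordinates of $u$ and $v$ on its support. This preserves the set of coordinates where they agree. On pairs that are not close, the action is therefore free, and there are at most $K^2/\gamma$ orbits. Put the XOR of the $x_{u,v}$ over each such orbit into one packet, and send it $\lceil2/p\rceil$ times. A client misses it with probability at most $e^{-2}$.

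If $(u,v)$ and $(u',v')$ are distinct pairs in one orbit, then $u$ and $v'$ agree on the support of a nonzero codeword, so they are close. The client assigned to $u$ thus knows all terms of the XOR other than $x_{u,v}$, and it recovers all its missing pieces. This is an $(F,b_i,\varepsilon)$-protocol with $\varepsilon^2=2e^{-2}$ and $F\le K+6/p+1\le71/p$. Lemma \ref{lm:age} completes the proof. \hfill$\blacksquare$

\end{document}
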